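\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\title{Mixed regularity does not break the curse of dimensionality for degenerate Hamilton-Jacobi-Bellman equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Mixed regularity and Hamilton-Jacobi-Bellman equations}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In any fixed dimension $d$, sparse grids interpolate a function with bounded mixed second derivatives to accuracy $\eps$ from $\eps^{-1/2}$ nodes, up to logarithms. We show that this gain does not carry over to Hamilton-Jacobi-Bellman equations whose diffusion is allowed to degenerate. Suppose that the data are $C^2$ and that the solution is known to have bounded mixed second derivatives. In the worst case, every adaptive or randomized scheme must still read the data at $\eps^{-d/2}$ nodes, up to logarithms, which is the size of a full grid. For mixed order $r$ and $C^{2r-2}$ data the sharp exponent is $d/(2r-2)$. If the data have bounded mixed derivatives too, the lower bound persists for schemes that use them only through the Bellman operator at their nodes, such as adaptive sparse grid Semi-Lagrangian schemes. For such data and arbitrary algorithms, the exponent of the computing time is at least proportional to $d/r$ under the randomized exponential time hypothesis. All our hard examples are deterministic control problems.
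\end{abstract}

\section{Introduction}
\label{intro}
Consider on $Y=[0,1]\times\R^d$ the Hamilton-Jacobi-Bellman equation
\begin{equation}
\begin{aligned}
&\partial_t v-\inf_{a\in A}\Big(\tfrac12\operatorname{tr}(\sigma_a\sigma_a^TD^2v)+b_a\cdot Dv+c_av+f_a\Big)=0,\\
&v(0,x)=g(x),
\end{aligned}
\label{hjb}
\end{equation}
where $A$ is a compact metric space and the coefficients are functions of $(t,x)$. Up to a reversal of time, $v$ is the value function of a diffusion with controlled drift $b_a$ and volatility $\sigma_a$, discount rate $-c_a$, running cost $f_a$ and final cost $g$. The matrix $\sigma_a$ may be degenerate.

Semi-Lagrangian schemes \cite{CF,DJ} solve \eqref{hjb} by alternating a step of dynamic programming with an interpolation. On a full grid, the number of nodes needed for an accuracy $\eps$ is a power of $1/\eps$ whose exponent is proportional to $d$. This growth of the exponent is what we call the curse of dimensionality; constants may depend on $d$. Sparse grids \cite{BG} remove it for the interpolation of functions with bounded mixed derivatives. They were combined with Semi-Lagrangian schemes by Bokanowski, Garcke, Griebel and Klompmaker \cite{BGGK} for first order equations, see also \cite{GK}, and by Warin \cite{Warin} for \eqref{hjb}. They have also been used with characteristics \cite{KW} and with discontinuous Galerkin methods \cite{GHTC}.

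The hope behind these works is that a value function which is cheap to represent is also cheap to compute. The error estimate of \cite{Warin} does not establish this. It assumes that all the hierarchical surpluses omitted from the full grid are small, and it contains a term proportional to their number. Warin notes that the stopping rule of the refinement does not guarantee this assumption. The following question is therefore left open: if $v$ does have bounded mixed derivatives, does this scheme, or any other, compute it at the sparse grid rate?

The classical lower bound of Chow and Tsitsiklis \cite{CT} concerns discrete time problems with Lipschitz data, with no further regularity of the solution. That of Hutzenthaler and Nguyen \cite{HN} concerns one family of methods. The closest results come from reinforcement learning. Weisz and his coauthors \cite{WAS,W21,WSG} proved that planning may need exponentially many queries although the value function is a linear combination of known features. Kane, Liu, Lovett and Mahajan \cite{KLLM} proved computational lower bounds, improved in \cite{KLLMSW}. We borrow three ideas from these papers: a value function that is a low degree polynomial of the $\ell^1$ distance to a hidden point, a signal that is very small near the final date, and a reduction from Unique 3-SAT. Their theorems do not answer our question, because their discrete state spaces and their features are designed together and the horizon grows. Here the approximation space is imposed, and the dimension, the horizon and the bounds on the coefficients are fixed. Moreover the data are read exactly, so that no small signal can be hidden in observation noise.

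We prove that the answer is negative. Fix $d\ge2$ and $r\ge2$.
\begin{itemize}
\item Let the data be $C^{2r-2}$ and let $v$ have bounded mixed derivatives of order $r$. The worst case number of nodes needed by the best scheme is $\eps^{-d/(2r-2)}$ up to logarithms. This is the same as with no assumption on $v$ (Theorem \ref{thmNodes}).
\item Let the data have bounded mixed derivatives as well. The lower bound remains true for schemes that use the data only through the Bellman operator at their nodes, as the scheme of \cite{Warin} does. In both settings a single random problem almost surely forces the corresponding rate at all large grid sizes (Theorem \ref{thmSingle}).
\item For such data no algorithm runs in time $O(\eps^{-\kappa d/r})$, with an absolute constant $\kappa>0$, unless the randomized exponential time hypothesis fails (Theorem \ref{thmTime}).
\end{itemize}
Our examples have $\sigma_a=0$, and they rely on the optimal direction of motion not being unique. We make no claim about the subclasses of uniformly parabolic equations or of smooth Hamiltonians.

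Sections \ref{secReg} and \ref{secGrids} define the classes of problems and of schemes. Section \ref{secFamily} builds a family of explicitly solvable problems. The lower bounds are derived from it in Sections \ref{secNodes} and \ref{secTime}.

\section{Regularity classes and Semi-Lagrangian scheme}
\label{secReg}
Throughout, $d\ge2$ and $r\ge2$ are integers and
\[
s=2r-2,\qquad K=(d+1)r,\qquad Q=[0,1]^d,\qquad x^\circ=(\tfrac12,\dots,\tfrac12).
\]
Thus $r\le s\le K$. Constants $C$ depend only on $d$ and $r$. For a function $w$ on $Y$ we put
\[
|w|_{\rm iso}=\max_{k+|\beta|_1\le s}\|\partial_t^kD^\beta w\|_\infty,\qquad
|w|_{\rm mix}=\max_{k\le r,\ |\beta|_\infty\le r}\|\partial_t^kD^\beta w\|_\infty,
\]
and $\|w\|=\max(|w|_{\rm iso},|w|_{\rm mix})$. The derivatives involved are required to be continuous. Vectors and matrices are treated entry by entry.

A problem consists of a control set $A$ and of data $\sigma_a,b_a,c_a,f_a,g$ that are continuous in $a$, with $\sigma_a$ a $d\times d$ matrix. We use three classes $\Pc_0\supset\Pc_1\supset\Pc_2$:
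\begin{itemize}
\item in $\Pc_0$, every datum $w$ vanishes for $x\notin Q$ and satisfies $|w|_{\rm iso}\le1$;
\item in $\Pc_1$, the solution also satisfies $\|v\|\le1$;
\item in $\Pc_2$, every datum $w$ also satisfies $\|w\|\le1$.
\end{itemize}
All these problems satisfy the standing assumption of \cite{Warin} on the data. Their solutions vanish outside $Q$ and on its boundary, so boundary conditions play no role. We need the classical continuous dependence estimate, see \cite{JK}.

\begin{proposition}
\label{propDep}
Each problem in $\Pc_0$ has a unique bounded continuous viscosity solution. If two problems in $\Pc_0$ have the same control set and their data differ by at most $\tau$, uniformly in $(a,t,x)$, then their solutions differ by at most $C\tau$.
\end{proposition}

For a time step $h$, the operator of Camilli and Falcone \cite{CF} is
\begin{equation}
T_{t,h}w(x)=\inf_{a\in A}\Big[\frac1{2d}\sum_{i=1}^d\sum_\pm w\big(x+hb_a\pm\sqrt{hd}\,(\sigma_a)_i\big)+hc_aw(x)+hf_a\Big].
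\label{SL}
\end{equation}
Here $(\sigma_a)_i$ is the $i$-th column of $\sigma_a$, and all coefficients are taken at $(t,x)$.

\section{Sparse grids and adaptive schemes}
\label{secGrids}
The sparse grid of level $l$ in $Q$ has $O(2^ll^{d-1})$ nodes. Let $I_l$ be the hierarchical interpolator of degree $r-1$ on this grid. By \cite{BG}, the solution of any problem in $\Pc_1$ satisfies
\begin{equation}
\|v(t,\cdot)-I_lv(t,\cdot)\|_\infty\le C2^{-rl}l^{d-1},\qquad 0\le t\le1.
\label{interp}
\end{equation}
So, up to logarithms, $\eps^{-1/r}$ nodes represent $v(t,\cdot)$ to accuracy $\eps$. The linear, quadratic and cubic interpolators of \cite{Warin} correspond to $r=2,3,4$.

We compare this with the number of nodes needed to compute $v$. A scheme knows $A$, and it learns about the data by visiting nodes $x\in\R^d$. We consider two kinds of answers to a visit.
\begin{itemize}
\item With \emph{full information}, the scheme receives $g(x)$ and the values of all the coefficients at $x$, for all $t$ and all $a$.
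\item With \emph{reduced information}, it receives $g(x)$ and the Lagrangian at $x$, that is the function
\[
(t,\sigma,b,c)\mapsto\inf\{f_a(t,x):\ (\sigma_a,b_a,c_a)(t,x)=(\sigma,b,c)\}.
\]
\end{itemize}
Reduced information determines the Hamiltonian of \eqref{hjb} at $x$. It also determines $T_{t,h}w(x)$ for all $t$, $h$ and $w$.

An \emph{$N$-node scheme} visits at most $N$ nodes, each chosen as a function of the previous answers. It then returns a function $\tilde v$ that approximates $v(1,\cdot)$. It may also depend, measurably, on a random seed that is independent of the problem. Its computations are not restricted, and a node used at many time steps is counted once. We write $N^{\rm full}(\eps,\Pc)$ and $N^{\rm red}(\eps,\Pc)$ for the least $N$ such that some $N$-node scheme achieves
\[
\mathbb P\big(\|\tilde v-v(1,\cdot)\|_\infty\le\eps\big)\ge\tfrac23\quad\text{for every problem in }\Pc.
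\]

\begin{remark}
\label{remWarin}
The scheme analysed in \cite{Warin} evaluates \eqref{SL} at the current nodes, interpolates, and then refines or coarsens the grid according to the computed surpluses. It is therefore a scheme with reduced information. This holds for any time step, degree of interpolation and threshold, with or without truncation. Variants that discretize the control set are schemes with full information.
\end{remark}

\section{A family of control problems with a hidden reward}
\label{secFamily}
We look for a value function of the form $-R\,\gamma(G-\rho)$. The function $\rho$ is a smoothed $\ell^1$ distance to a hidden lattice, and it varies on a fine scale $\delta$. A reward is needed only where all $d$ partial derivatives of $\rho$ are less than one in modulus, and this is a very small set. For a general profile $\gamma$, mixed derivatives cost a negative power of $\delta$ in each of the $d$ variables. For a quadratic profile they do so in two variables only, but such a profile cannot start from $g=0$.

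We therefore use two phases. For $t\le1/2$, the level $G$ rises and brings in the quadratic part of $\gamma$, at an amplitude so small that all derivatives are harmless. For $t\ge1/2$, the amplitude $R$ grows while the profile stays exactly quadratic. Both phases are driven by dynamics that do not depend on the hidden lattice.

\subsection{One dimensional functions}
Let $n$ be a large integer and let $\eta>0$ be an amplitude, to be chosen later. Put
\[
m=2^n,\qquad \ell=n^{-4K-3},\qquad \delta=\frac{\ell}{6m},\qquad B=(d+1)\ell.
\]
All statements below are for $n\ge n_0(d,r)$. We write $X\lesssim X'$ when $X\le n^CX'$. In particular $1/\ell\lesssim1$ and $1/\delta\lesssim m$.

Let $S$ be the function that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has derivative proportional to $z^{K+1}(1-z)^{K+1}$ on $[0,1]$. It is nondecreasing and of class $C^{K+1}$. Write $\langle z\rangle=\dist(z,\ell\Z)$.

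Let $\phi$ be the convolution of the triangle wave $\dist(\cdot,2\ell\Z)$ with the even probability density $\frac1{2\delta}S'(\frac12+\frac z{2\delta})$, which is supported in $[-\delta,\delta]$. Then
\begin{equation}
\begin{gathered}
0\le\phi\le\ell,\qquad |\phi'|\le1,\qquad |\phi'(z)|=1\ \text{ if }\langle z\rangle\ge\delta,\\
|\phi^{(k)}|\le C\delta^{1-k}\lesssim m^{k-1}\quad(1\le k\le K+1).
\end{gathered}
\label{phi}
\end{equation}
We also set
\[
\zeta(z)=S\big(2-\langle z\rangle/\delta\big),\qquad \gamma(u)=\tfrac12u^2S(u/\ell).
\]
The function $\zeta$ equals $1$ if $\langle z\rangle\le\delta$ and $0$ if $\langle z\rangle\ge2\delta$, and $|\zeta^{(k)}|\lesssim m^k$ for $k\le K+1$. The function $\gamma$ is nondecreasing, vanishes for $u\le0$, and equals $u^2/2$ for $u\ge\ell$.

The hidden parameter $\theta$ ranges over $\Theta=\Sigma^d$, where $\Sigma=\{0,6\delta,\dots,6(m-1)\delta\}$. Define
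\[
\begin{aligned}
Z_\theta&=\{x:\langle x_j-\theta_j\rangle<2\delta\text{ for all }j\},\\
Z'_\theta&=\{x:\langle x_j-\theta_j\rangle\le\delta\text{ for all }j\}.
\end{aligned}
\]
The $m^d$ sets $Z_\theta$ are pairwise disjoint.

\subsection{Candidate value functions}
For $i=0,1,2$ let
\[
\chi_i(x)=\prod_{j=1}^dS(10x_j-i-1)\,S(9-i-10x_j).
\]
These cut-off functions are supported in the interior of $Q$. We have $\chi_0=1$ on $\supp\chi_1$, $\chi_1=1$ on $\supp\chi_2$, and $\chi_2(x^\circ)=1$. Set
\[
G(t,x)=B\,S(2t)\chi_1(x),\qquad
R(t,x)=\eta\Big(\frac{1+S(2t-1)\chi_2(x)}2\Big)^{(K+1)n},
\]
and $U=[\frac12,1]\times\supp\chi_2$. Both $G$ and $R$ are nondecreasing in $t$, and
\begin{equation}
G=B,\ \ \partial_tG=0,\ \ DG=0\ \text{ on }U,\qquad R=\eta m^{-K-1}\ \text{ on }Y\setminus U.
\label{phases}
\end{equation}
For any derivative $\partial$ in $(t,x)$ of order between $1$ and $K+1$,
\begin{equation}
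|\partial G|\le C\ell,\qquad|\partial\log R|\le Cn,\qquad|\partial R|\lesssim\eta.
\label{slow}
\end{equation}
Given a function $\rho:\R^d\to[0,d\ell]$, we put
\[
W[\rho](t,x)=R(t,x)\,\gamma\big(G(t,x)-\rho(x)\big).
\]
This function vanishes for $t=0$ and for $x\notin\supp\chi_1$. On $U$ we have $\ell\le G-\rho\le B$, so that
\begin{equation}
W[\rho]=\tfrac12R\,(B-\rho)^2\ \text{ on }U,\qquad W[\rho](1,x^\circ)\ge\tfrac12\eta\ell^2.
\label{quadratic}
\end{equation}
The next lemma shows that only two variables at a time contribute powers of $m$ to its derivatives.

\begin{lemma}
\label{lemEst}
Let $\nu\in\{0,1\}$ and $\rho(x)=\sum_j\psi_j(x_j)$. Assume that the $\psi_j$ are of class $C^{K+1}$, with $0\le\psi_j\le\ell$ and $|\psi_j^{(k)}|\lesssim m^{k-\nu}$ for $1\le k\le K+1$. Then $W=W[\rho]$ satisfies
\begin{equation}
0\le\partial_tW\le\eta\chi_0,
\label{Wt}
\end{equation}
and, whenever $k+|\beta|_1\le K+1$,
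\begin{equation}
|\partial_t^kD^\beta W|\lesssim\eta\max_{i\ne j}m^{(\beta_i-\nu)_++(\beta_j-\nu)_+}.
\label{Wder}
\end{equation}
\end{lemma}
\begin{proof}
Let $u=G-\rho$, so that $|u|\le B$. Both terms of
\[
\partial_tW=\partial_tR\,\gamma(u)+R\,\gamma'(u)\,\partial_tG
\]
are nonnegative. By \eqref{slow} and $R\le\eta$, their sum is at most $Cn\ell^2\eta\le\eta$. It vanishes outside $\supp\chi_1$, and $\chi_0=1$ on that set. This proves \eqref{Wt}.

A derivative of $u$ of order $k\le K+1$ is $\lesssim m^k$. The derivatives of $\gamma$ up to order $K+1$ are $\lesssim1$ on $[-B,B]$. By the chain rule, the derivatives of $\gamma(u)$ up to order $K+1$ are $\lesssim m^{K+1}$. On the relatively open set $Y\setminus U$, the function $R$ is the constant $\eta m^{-K-1}$. So the left side of \eqref{Wder} is $\lesssim\eta$ there.

On $U$, which is the closure of its interior, we expand the square in \eqref{quadratic}. This writes $W$ as a linear combination, with bounded coefficients, of the functions $R$, $R\psi_i(x_i)$ and $R\psi_i(x_i)\psi_j(x_j)$. Leibniz' rule and \eqref{slow} give \eqref{Wder} for each of them. For $i=j$ we use the inequality $(k'-\nu)_++(k''-\nu)_+\le(k'+k''-\nu)_+$.
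\qed
\end{proof}

For $\theta\in\Theta$ we define
\[
\rho_\theta(x)=\sum_{j=1}^d\phi(x_j-\theta_j),\qquad W_\theta=W[\rho_\theta].
\]
By \eqref{phi}, the lemma applies with $\nu=1$. The exponent in \eqref{Wder} is then at most $2(r-1)=s$ if $|\beta|_\infty\le r$, and it is always at most $|\beta|_1$. Hence
\begin{equation}
\|W_\theta\|+\|\partial_tW_\theta\|\lesssim\eta m^s.
\label{Wnorm}
\end{equation}

\subsection{Dynamics and verification}
Let $E=\{\pm e_1,\dots,\pm e_d\}$ be the set of coordinate directions, and write $\partial_e=e\cdot D$. We take
\begin{equation}
A=([0,1]\times E)\cup\{*\},\qquad\sigma_a=0,\qquad c_a=0,\qquad g=0.
\label{controls}
\end{equation}
For $a=(\alpha,e)$ we put
\[
p_e=\frac{\partial_tG}{1+\partial_eG},\qquad
\mu_a=\frac{\partial_t\log R}{1+\alpha B\,\partial_e\log R},
\]
and
\[
b_a=\alpha(p_e+B\mu_a)\,e,\qquad f_a=\tfrac12\alpha^2B^2\mu_aR.
\]
By \eqref{slow}, both denominators are at least $1/2$ and are bounded in $C^K$. So $p_e$, $\mu_a$ and $f_a$ are nonnegative, and
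\begin{equation}
\|b_a\|\le Cn\ell\le n^{-4K-1},\qquad\|f_a\|\lesssim\eta.
\label{bf}
\end{equation}
These coefficients vanish outside $\supp\chi_1$ and do not depend on $\theta$.

The last control consists in staying at rest and collecting a reward $F(t,x)$:
\[
b_*=0,\qquad f_*=-F.
\]
We call this problem $P(F)$. Below, $F$ is always of class $C^K$ and vanishes outside $\supp\chi_0$.

\begin{lemma}
\label{lemVerif}
The following statements hold.
\begin{enumerate}
\item[(i)] If $F\le0$, the solution of $P(F)$ is $v=0$.
\item[(ii)] If $F\le\partial_tW_\theta$ on $Y$, with equality whenever $x\in Z'_\theta$, the solution of $P(F)$ is $v=-W_\theta$.
\item[(iii)] If $F(t,x)\le0$ for all $t$, then $P(F)$ and $P(0)$ give the same reduced information at $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
The controls $(\alpha,e)$ have nonnegative cost, and those with $\alpha=0$ have zero drift and zero cost. This gives (i) and (iii).

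For (ii), write $W=W_\theta$, $\rho=\rho_\theta$, $u=G-\rho$, and
\[
\Gamma_a=\partial_tW-b_a\cdot DW+f_a.
\]
Since $W(0,\cdot)=0$, the function $-W$ is a classical solution of \eqref{hjb} as soon as $\inf_a\Gamma_a=0$ on $Y$. We compute $\Gamma_a$ for $a=(\alpha,e)$.

On $Y\setminus U$ the function $R$ is constant, so $\mu_a=0$. Using $p_e\partial_eG=\partial_tG-p_e$, we get
\begin{equation}
\begin{aligned}
\Gamma_a&=R\gamma'(u)\big[\partial_tG-\alpha p_e(\partial_eG-\partial_e\rho)\big]\\
&=R\gamma'(u)\big[(1-\alpha)\partial_tG+\alpha p_e(1+\partial_e\rho)\big].
\end{aligned}
\label{gap1}
\end{equation}
On $U$ we have $p_e=0$ by \eqref{phases}, and $W=Ru^2/2$ with $\ell\le u\le B$. Put $y=\alpha B$. The definition of $\mu_a$ reads $\partial_tR-y\mu_a\partial_eR=\mu_aR$. Therefore
\begin{equation}
\begin{aligned}
\Gamma_a&=\tfrac12u^2\partial_tR-y\mu_a\big(\tfrac12u^2\partial_eR-Ru\,\partial_e\rho\big)+\tfrac12y^2\mu_aR\\
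&=\mu_aR\big[\tfrac12(u-y)^2+yu(1+\partial_e\rho)\big].
\end{aligned}
\label{gap2}
\end{equation}
Since $|\partial_e\rho|\le1$, both \eqref{gap1} and \eqref{gap2} are nonnegative. So is $\Gamma_*=\partial_tW-F$.

It remains to find at each point a control with $\Gamma_a=0$. If $x\in Z'_\theta$, we take $a=*$. Otherwise $\langle x_j-\theta_j\rangle>\delta$ for some $j$. By \eqref{phi}, one of the two directions $e=\pm e_j$ then satisfies $\partial_e\rho(x)=-1$. With this direction, \eqref{gap1} vanishes for $\alpha=1$, and \eqref{gap2} vanishes for $\alpha=u/B\in[0,1]$.
\qed
\end{proof}

\subsection{Choice of the reward}
We use two rewards, one for each kind of information:
\[
F^1_\theta=\partial_tW_\theta\prod_{j=1}^d\zeta(x_j-\theta_j),\qquad
F^2_\theta=\partial_tW_\theta-\eta\chi_0\sum_{j=1}^d\big(1-\zeta(x_j-\theta_j)\big).
\]

\begin{proposition}
\label{propFamily}
There is $C_1=C_1(d,r)>0$ such that, for $\eta=m^{-s}n^{-C_1}$ and every $\theta\in\Theta$, the following holds.
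\begin{enumerate}
\item[(i)] The solution of $P(0)$ is $0$. The solution of $P(F^1_\theta)$ and of $P(F^2_\theta)$ is $-W_\theta$, and
\[
W_\theta(1,x^\circ)\ge\Delta_n:=\tfrac12\,2^{-sn}n^{-C_1-8K-6}.
\]
\item[(ii)] The numbers $\|W_\theta\|$, $|F^1_\theta|_{\rm iso}$ and $\|F^2_\theta\|$ are at most $n^{-4K-1}$. So are $\|b_a\|$ and $\|f_a\|$ for $a\ne*$. In particular $P(F_\theta^1)\in\Pc_1$ and $P(0),P(F^2_\theta)\in\Pc_2$.
\item[(iii)] At any $x\notin Z_\theta$, the problem $P(F^1_\theta)$ gives the same full information as $P(0)$, and $P(F^2_\theta)$ gives the same reduced information as $P(0)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $\partial_tW_\theta\ge0$, both rewards satisfy the hypothesis of Lemma \ref{lemVerif}(ii). With Lemma \ref{lemVerif}(i) and \eqref{quadratic}, this proves (i).

By \eqref{Wder} and Leibniz' rule, $|\partial_t^kD^\beta F^1_\theta|\lesssim\eta m^{|\beta|_1}$ for $k+|\beta|_1\le s$. So $|F^1_\theta|_{\rm iso}\lesssim\eta m^s$. Each term of the sum in $F^2_\theta$ depends on one variable, so its norm $\|\cdot\|$ is $\lesssim m^{\max(r,s)}=m^s$. With \eqref{Wnorm} we get $\|F^2_\theta\|\lesssim\eta m^s$. The constants in these bounds and in \eqref{bf} do not depend on $\eta$, so (ii) holds for $C_1$ large.

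If $x\notin Z_\theta$, then $\zeta(x_j-\theta_j)=0$ for some $j$. Hence $F^1_\theta(\cdot,x)=0$, and $F^2_\theta(\cdot,x)\le0$ by \eqref{Wt}. Lemma \ref{lemVerif}(iii) completes the proof of (iii).
\qed
\end{proof}

\section{Lower bounds on the number of nodes}
\label{secNodes}
We first bound the chance of locating hidden rewards. Let $\omega_1,\dots,\omega_J$ be independent random \emph{states} in $\Theta\cup\{\emptyset\}$, with
\begin{equation}
\mathbb P(\omega_i=\emptyset)=\frac12,\qquad\mathbb P(\omega_i=\theta)=\frac1{2m^d}\quad(\theta\in\Theta).
\label{law}
\end{equation}
Let $Z_{i,\theta}\subset\R^d$, for $i\le J$ and $\theta\in\Theta$, be pairwise disjoint sets. We say that a node $x$ is a \emph{hit for $i$} if $\omega_i\ne\emptyset$ and $x\in Z_{i,\omega_i}$.

\begin{lemma}
\label{lemSearch}
Assume that the answer at a node depends only on the node and on whether it is a hit. A procedure that visits at most $N\le m^d/4$ nodes adaptively finds the set $\{i:\omega_i\ne\emptyset\}$ with probability at most $(5/8)^J$.
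\end{lemma}
\begin{proof}
By conditioning on the seed we may assume that the procedure is deterministic. Let $k_i\in\{1,\dots,N\}$ be the rank of the first hit for $i$, and let $k_i=0$ if there is none.

We claim that two configurations $\omega,\omega'$ with the same vector $(k_i)$ lead to the same run. Suppose that the first $k-1$ answers agree, so that the first $k$ nodes $x^1,\dots,x^k$ agree. If $x^k$ is a hit for $i$ under $\omega$, then $1\le k_i\le k$. The node $x^{k_i}$ lies in both $Z_{i,\omega_i}$ and $Z_{i,\omega'_i}$, so $\omega_i=\omega'_i$. Thus $x^k$ is a hit under $\omega'$ as well. By symmetry, $x^k$ is a hit under both configurations or under neither. So the $k$-th answers agree, and the claim follows by induction.

The vector $(k_i)$ therefore determines the output. It also determines $\omega_i$ when $k_i\ne0$. Consider the event that the vector takes a given value and the output is correct. It prescribes $\omega_i\in\Theta$ for each $i$ with $k_i\ne0$, and it prescribes whether $\omega_i=\emptyset$ for each other $i$. Its probability is thus at most a product, with a factor $1/(2m^d)$ for each $k_i\ne0$ and a factor $1/2$ for each $k_i=0$. Summing over all vectors gives
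\[
\Big(\frac12+\frac N{2m^d}\Big)^J\le\Big(\frac58\Big)^J.
\]
\qed
\end{proof}

\subsection{Worst case}
\begin{theorem}
\label{thmNodes}
Let $d\ge2$ and $r\ge2$. For all small $\eps$,
\[
\frac{\eps^{-d/(2r-2)}}{(\log(1/\eps))^C}\le N^{\rm full}(\eps,\Pc_1)\le N^{\rm full}(\eps,\Pc_0)\le C\eps^{-d/(2r-2)},
\]
and
\[
N^{\rm red}(\eps,\Pc_2)\ge\frac{\eps^{-d/(2r-2)}}{(\log(1/\eps))^C}.
\]
The upper bound is attained by a deterministic scheme on a full uniform grid. Both lower bounds hold even if only the number $v(1,x^\circ)$ is required.
\end{theorem}
\begin{proof}
Let $n$ be the largest integer with $\Delta_n>2\eps$. Then $n\le C\log(1/\eps)$, and $\Delta_{n+1}\le2\eps$ gives $m^s\ge\eps^{-1}(\log(1/\eps))^{-C}$.

Draw one state $\omega$ according to \eqref{law}. If $\omega=\emptyset$, give the scheme the problem $P(0)$. Otherwise give it $P(F^1_\omega)$ in the case of full information, and $P(F^2_\omega)$ in the case of reduced information. By Proposition \ref{propFamily}, these problems lie in the required class and Lemma \ref{lemSearch} applies with $J=1$. Moreover an approximation of $v(1,x^\circ)$ within $\eps$ tells whether $\omega=\emptyset$. Since $5/8<2/3$, a successful scheme has $N>m^d/4$. This proves the lower bounds.

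For the upper bound, let $M$ be a multiple of $s-1$ and visit the nodes of $M^{-1}\Z^d\cap Q$. Return the solution of any problem in $\Pc_0$ that has the same control set and gives the same answers. Let $w$ be the difference between a datum of that problem and the corresponding true datum, for fixed $a$ and $t$. It vanishes at the nodes, and its derivatives of order $s$ are bounded by $2$. On each cell of side $(s-1)/M$, tensor product Lagrange interpolation of degree $s-1$ reproduces the Taylor polynomial of $w$ of degree $s-1$. Hence $|w|\le CM^{-s}$. By Proposition \ref{propDep} the error is at most $CM^{-s}$, and we take $M$ of order $\eps^{-1/s}$.
\qed
\end{proof}

\subsection{One problem for all grid sizes}
In Theorem \ref{thmNodes} the hard problem depends on $\eps$. Since our examples have compact support, we can remove this dependence by placing them side by side.

\begin{theorem}
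\label{thmSingle}
There is a random problem in $\Pc_1$ with the following property. Let $\tilde v_N$, $N\ge1$, be the outputs of any given sequence of $N$-node schemes with full information. Then, almost surely,
\[
\|\tilde v_N-v(1,\cdot)\|_\infty\ge N^{-(2r-2)/d}(\log N)^{-C}\quad\text{for all large }N.
\]
There is a random problem in $\Pc_2$ with the same property for schemes with reduced information.
\end{theorem}
\begin{proof}
Write $F_\theta=F^1_\theta$ in the first case and $F_\theta=F^2_\theta$ in the second, and put $F_\emptyset=0$. For each $n\ge n_0\ge2$ choose $n^2$ cubes $x_{n,i}+n^{-4}Q$ contained in $Q$. Since $\sum_{n\ge2}n^2n^{-4}<1$, all these cubes can be taken pairwise disjoint.

To each cube attach an independent state $\omega_{n,i}$, with the law \eqref{law} for the parameter $n$. Transport $P(F_{\omega_{n,i}})$ and its solution to the cube by the change of variable $x=x_{n,i}+n^{-4}z$. The drifts are multiplied by $n^{-4}$, so that the equation is preserved. The norms grow by a factor at most $n^{4K}$. Those listed in Proposition \ref{propFamily}(ii) thus become at most $1/n$.

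Add up the data and the solutions over all cubes. The supports are disjoint and the norms tend to zero. So the series converge in the relevant norms, uniformly in $a$, and their sums have norm at most $1$. The sum $v$ of the solutions satisfies \eqref{hjb} in the interior of each cube. At any other point $x$, the data and $v$ vanish for all $t$, so the equation holds there too. We have thus defined a random problem in $\Pc_1$, respectively $\Pc_2$, with solution $v$.

Given $N$, let $n\ge n_0$ be the least integer with $4N\le2^{nd}$. Condition on the states attached to all the other values of $n$. By Proposition \ref{propFamily}(iii), Lemma \ref{lemSearch} applies with $J=n^2$ and $Z_{i,\theta}=x_{n,i}+n^{-4}(Z_\theta\cap Q)$. If the error is less than $\Delta_n/2$, the values of $\tilde v_N$ at the centres of the cubes reveal the set $\{i:\omega_{n,i}\ne\emptyset\}$. Hence
\[
\mathbb P\big(\|\tilde v_N-v(1,\cdot)\|_\infty<\Delta_n/2\big)\le(5/8)^{n^2}.
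\]
At most $2^{nd}$ values of $N$ correspond to a given $n$, so these probabilities are summable in $N$. By the Borel-Cantelli lemma, almost surely the error is at least $\Delta_n/2$ for all large $N$. Finally $2^{(n-1)d}<4N$ for large $N$, which gives $\Delta_n/2\ge N^{-s/d}(\log N)^{-C}$.
\qed
\end{proof}

With Remark \ref{remWarin} and \eqref{interp}, the case $r=2$ gives the following.

\begin{corollary}
For each level $l$, fix the parameters of the Semi-Lagrangian sparse grid scheme of \cite{Warin}, adaptive or not, and allow it $O(2^ll^{d-1})$ distinct nodes. There is one problem, whose data and solution have bounded mixed second derivatives, on which the error of the scheme is at least $2^{-2l/d}l^{-C}$ for all large $l$. The error of linear sparse grid interpolation of the solution of this problem is $O(2^{-2l}l^{d-1})$.
\end{corollary}

\section{Lower bound on the computing time}
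\label{secTime}
One case remains: the class $\Pc_2$ with full information. Here few nodes suffice. Indeed \eqref{interp} applies to the data, so by Proposition \ref{propDep} their values on a sparse grid determine $v$ at the sparse grid rate. We show that extracting $v$ from these values is nevertheless expensive, under the following standard assumption.

\medskip\noindent
\textbf{Randomized exponential time hypothesis.} There is $\kappa_0>0$ such that no randomized algorithm with bounded error decides 3-SAT with $q$ variables in time $O(2^{\kappa_0q})$.
\medskip

Calabro, Impagliazzo, Kabanets and Paturi \cite{CIKP} proved that this hypothesis implies the same statement, with some $\kappa_1>0$, for formulas that are promised to have at most one satisfying assignment.

We use the control set \eqref{controls}. A problem is called \emph{rational} if its data take rational values at rational arguments. An algorithm is a randomized Turing machine that receives a rational $\eps$ and may ask an oracle for the exact values of the data at rational arguments. Writing a question counts in its running time.

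\begin{theorem}
\label{thmTime}
Under the randomized exponential time hypothesis, there is an absolute constant $\kappa>0$ with the following property. For any $d\ge2$ and $r\ge2$, no algorithm with running time $O(\eps^{-\kappa d/r})$ computes $v(1,x^\circ)$ within $\eps$, with probability at least $2/3$, for all rational problems in $\Pc_2$. The constant in the running time may depend on $d$ and $r$.
\end{theorem}
\begin{proof}
Let $\Psi$ be a 3-CNF formula with $q$ variables and at most one satisfying assignment, and let $n=\lceil q/d\rceil$. After adding fewer than $d$ variables, fixed by unit clauses, we may split the variables into $d$ blocks of size $n$. We identify $\Sigma$ with $\{0,1\}^n$ by binary expansion. Then $\Theta$ is the set of assignments. There are at most $Cn^3$ distinct clauses.

We build a reward from $\Psi$ without knowing its solution. Let $\zeta^+(z)=S(3-\langle z\rangle/\delta)$, which equals $1$ if $\langle z\rangle\le2\delta$ and $0$ if $\langle z\rangle\ge3\delta$. Put
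\[
\hat\phi(z)=\sum_{y\in\Sigma}\zeta^+(z-y)\phi(z-y),\qquad
\hat\zeta(z)=\sum_{y\in\Sigma}\zeta(z-y),
\]
and let $\hat W=W[\hat\rho]$, where $\hat\rho(x)=\sum_j\hat\phi(x_j)$.

For a clause $\xi$, let $D_\xi$ be the set of the at most three blocks that it meets. For $j\in D_\xi$, let $\Sigma_{\xi,j}$ be the set of assignments of block $j$ that make all the literals of $\xi$ in this block false. Put
\[
V_\xi(x)=\prod_{j\in D_\xi}\ \sum_{y\in\Sigma_{\xi,j}}\zeta^+(x_j-y).
\]
In each of these sums over $y$, at most one term is nonzero at a given point. The reward is
\[
F_\Psi=\partial_t\hat W-\eta\chi_0\Big(\sum_{j=1}^d\big(1-\hat\zeta(x_j)\big)+\sum_\xi V_\xi(x)\Big).
\]

We first identify the solution of $P(F_\Psi)$. Lemma \ref{lemEst} applies to $\hat W$ with $\nu=0$, so $\partial_t\hat W\le\eta\chi_0$. If $x$ lies in no set $Z_\theta$, then $\hat\zeta(x_j)=0$ for some $j$, and so $F_\Psi(\cdot,x)\le0$. If $x\in Z_\theta$, then for all $j$
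\[
\hat\phi(x_j)=\phi(x_j-\theta_j),\qquad\hat\zeta(x_j)=\zeta(x_j-\theta_j).
\]
Moreover $V_\xi(x)$ equals $1$ if $\theta$ violates $\xi$, and $0$ otherwise. Thus on $Z_\theta$ we have $F_\Psi=F^2_\theta$ if $\theta$ satisfies $\Psi$, and $F_\Psi\le0$ if it does not.

If $\Psi$ is unsatisfiable, Lemma \ref{lemVerif}(i) gives $v=0$. If $\theta$ is the unique solution of $\Psi$, then $F_\Psi\le\partial_tW_\theta$ everywhere, with equality on $Z'_\theta$. Lemma \ref{lemVerif}(ii) gives $v=-W_\theta$, so $v(1,x^\circ)\le-\eta\ell^2/2$ by \eqref{quadratic}. An approximation of $v(1,x^\circ)$ within $\eps=\eta\ell^2/5$ therefore decides $\Psi$.

We next choose $\eta$. By \eqref{Wder}, $\|\partial_t\hat W\|\lesssim\eta m^{2r}$. Each of the functions $\hat\zeta(x_j)$ and $V_\xi$ depends on at most three variables, so its norm is $\lesssim m^{3r}$. Hence $\|F_\Psi\|\lesssim\eta m^{3r}$. Take $\eta=m^{-3r}n^{-C_2}$ with a large integer $C_2=C_2(d,r)$. By \eqref{Wnorm} and \eqref{bf}, the problem $P(F_\Psi)$ then belongs to $\Pc_2$, and $1/\eps\lesssim m^{3r}$.

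Finally we simulate the oracle. The functions $S,\phi,\zeta,\zeta^+,\gamma$ are explicit piecewise polynomials with rational coefficients and of degree at most $C$. The exponent in $R$ is the integer $(K+1)n$. So the problem is rational. The only term that can be nonzero in a sum over $y$ is found by rounding. A datum at an argument of $L$ bits is thus computed by $n^C$ arithmetic operations on integers of at most $n^CL$ bits, which takes time $\lesssim L^2$. An algorithm with running time $T$ can therefore be simulated without the oracle in time $\lesssim T^2$.

If $T=O(\eps^{-\kappa d/r})$, we decide $\Psi$ in time at most
\[
n^Cm^{6\kappa d}\le n^C2^{6\kappa(q+d)}.
\]
For $\kappa=\kappa_1/7$ this is $O(2^{\kappa_1q})$, which contradicts \cite{CIKP}.
\qed
\end{proof}

\begin{remark}
The identities \eqref{gap1} and \eqref{gap2} use the absence of diffusion in an essential way. We do not know whether similar lower bounds hold for uniformly parabolic equations with controlled diffusion.
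\end{remark}

\end{document}
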